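\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\operatorname{av}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ddem}{\noindent{\it Proof: }}
\newcommand{\edem}{\ $\bullet$\medskip}

\begin{document}

\begin{center}
{\bf\Large Dry friction in second-order evolution equations with non-potential effects: stabilization and runaway}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\bf Abstract} {\small In a real Hilbert space $\Hs$ we consider the inclusion
$$\ddot u+\gamma\dot u+\partial\psi(\dot u)+\nabla\phi(u)+A(u)\ni0,$$
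where $\phi$ is a smooth convex potential, $A$ is $\lambda$-cocoercive, $\nabla\phi+A$ has a zero, and the equivalent norm $\psi$ models dry friction. Without the term $\partial\psi$, Attouch and Maing\'e proved weak convergence of the trajectories when $\lambda\gamma^2>1$, and they expected dry friction to give stabilization in finite time. Under their condition, we prove that all trajectories have finite length if $\psi$ is a multiple of the Hilbert norm. They stop in finite time if the limit force is below the friction threshold. Our main result is that, when $\dim\Hs\ge7$, no other smooth norm has this property. For each such norm and all $\lambda,\gamma>0$, we construct a $\lambda$-cocoercive operator with a unique zero and a trajectory, with $\phi=0$, that goes to infinity at linear speed. The same happens for coordinatewise Coulomb friction in $\R^n$, $n\ge11$.}

\section{\large Introduction}

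In what follows $\Hs$ denotes a real Hilbert space, with scalar product $\la\cdot,\cdot\ra$ and norm $|\cdot|$. Attouch and Maing\'e \cite{AM} studied the equation
\begin{equation}\label{am}
\ddot u(t)+\gamma\dot u(t)+\nabla\phi(u(t))+A(u(t))=0,
\end{equation}
where $\gamma>0$, $\phi$ is a smooth convex function, and $A:\Hs\to\Hs$ is $\lambda$-cocoercive:
\begin{equation}\label{coco}
\la Av-Aw,v-w\ra\ge\lambda|Av-Aw|^2\qquad\text{for all }v,w\in\Hs .
\end{equation}
They proved that if $S:=(\nabla\phi+A)^{-1}(0)$ is nonempty and
\begin{equation}\label{cf}
\lambda\gamma^2>1,
\end{equation}
then every trajectory converges weakly to a point of $S$. For $\phi=0$, time-dependent coefficients are treated in \cite{BC}. At the end of \cite{AM}, the authors propose to improve the conclusion by means of dry friction, which they expect to stop the motion in finite time. We examine how far this is possible for the inclusion
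\begin{equation}\label{dry}
\ddot u(t)+\gamma\dot u(t)+\partial\psi(\dot u(t))+\nabla\phi(u(t))+A(u(t))\ni0 .
\end{equation}
Here $\psi$ is an equivalent norm on $\Hs$. We call it {\it isotropic} if $\psi=r|\cdot|$ for some $r>0$.

When $A=0$, the decay of the mechanical energy gives $\int_0^\infty\psi(\dot u)\,dt<\infty$. Trajectories then have finite length, whatever the shape of $\psi$. This is the starting point of the finite-time results of Adly, Attouch and Cabot \cite{AAC}; see \cite{Ca} for the borderline case and \cite{AA}, \cite{Ad} for Hessian-driven damping. These works concern potential forces. A non-potential operator can supply an unlimited amount of energy, and we know of no earlier asymptotic analysis of (\ref{dry}) under (\ref{cf}). It turns out that the shape of $\psi$ becomes decisive.

\smallskip
The paper is organized as follows.

1. Section 2 contains the positive result. Under (\ref{cf}) and $S\ne\emptyset$, Theorem \ref{pos} shows that every bounded trajectory of (\ref{dry}) has finite length, and that every trajectory has finite length when $\psi$ is isotropic. The constant $1$ in (\ref{cf}) cannot be lowered. The proof rests on a Liapunov function with memory, obtained by subtracting from (\ref{dry}) an exponential average of its past. This device belongs to the multiplier method of Zames and Falb \cite{ZF}.

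\smallskip
2. Section 3 contains the main result. Let us say that $\psi$ {\it allows runaway} if, for all $\gamma>0$ and $\lambda>0$, there exist a $\lambda$-cocoercive operator $A:\Hs\to\Hs$ with exactly one zero and a trajectory of (\ref{dry}), with $\phi=0$, such that
\begin{equation}\label{run}
\lim_{t\to+\infty}u(t)/t\quad\text{exists and is not zero.}
\end{equation}
Theorem \ref{main} states that, if $\dim\Hs\ge7$, every smooth equivalent norm which is not isotropic allows runaway. This includes all ellipsoidal norms other than the isotropic ones, however close to them. When $\lambda\gamma^2>1$, all trajectories of (\ref{am}) converge for the same operator $A$. Hence the escape is caused by the added friction, and no lower bound on $\lambda\gamma^2$ prevents it.

That static friction can weaken stability properties is pointed out in \cite{SWT} for incrementally passive systems. Our mechanism is closer to that of crawlers, which turn a periodic actuation into a net displacement through dry friction, see \cite{Gi}, \cite{CGV}. Here there is no actuation. The strokes must be produced by an autonomous cocoercive field, and the body must crawl away from the equilibrium of that field. As in the construction of cycles for optimization methods \cite{GDT}, we prescribe the trajectory and obtain the operator by interpolation.

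\smallskip
3. Section 4 treats the most usual nonsmooth law, in which each of $n$ agents is subject to its own Coulomb friction. Theorem \ref{lone} gives an explicit runaway motion for $n\ge11$. We close with some open cases.

\section{\large Stabilization results}

\subsection{Trajectories of finite length}

The following assumptions are in force in this section:

\smallskip
(H1) $\phi:\Hs\to\R$ is convex and differentiable, and $\nabla\phi$ is Lipschitz continuous on bounded sets;

(H2) $A:\Hs\to\Hs$ is $\lambda$-cocoercive, with $\lambda>0$;

(H3) $\psi$ is a norm on $\Hs$, equivalent to $|\cdot|$.
\smallskip

\noindent Set $K=\partial\psi(0)$. Then $\psi$ is the support function of the closed convex set $K$, and
\begin{equation}\label{sub}
\xi\in\partial\psi(v)\iff\xi\in K\ \text{ and }\ \la\xi,v\ra=\psi(v).
\end{equation}
A {\it trajectory} is a function $u\in C^1([0,+\infty);\Hs)$, with $\dot u$ locally Lipschitz continuous, which satisfies (\ref{dry}) almost everywhere. In the variables $(u,\dot u)$, (\ref{dry}) is a maximal monotone evolution with a perturbation that is Lipschitz continuous on bounded sets. So the Cauchy problem has a unique local solution, see \cite[Chapter III]{Br}. Under (\ref{cf}) it is global, because the proof of Lemma \ref{liap} bounds $\dot u$ on the interval of existence. The letters $c$ and $C$ denote positive constants which may change from line to line.

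\begin{theorem}\label{pos}
Assume {\rm(H1)-(H3)}, $S\neq\emptyset$ and $\lambda\gamma^2>1$. Let $u$ be a trajectory of (\ref{dry}). Suppose that $u$ is bounded or that $\psi$ is isotropic. Then:

i1) $\dot u\in L^1(0,+\infty;\Hs)$ and $|\dot u(t)|=o(1/t)$;

i2) $u(t)$ converges strongly to a point $u_\infty$ such that $-\nabla\phi(u_\infty)-Au_\infty\in K$;

i3) if this vector is interior to $K$, then $u(t)=u_\infty$ for all large $t$.
\end{theorem}

We first introduce some notation and prove a lemma. Put $v=\dot u$, $g=\nabla\phi(u)$, $a=Au$, and write (\ref{dry}) as
\begin{equation}\label{eq}
\dot v+\gamma v+\xi+g+a=0,\qquad\xi\in\partial\psi(v)\ \text{ a.e.}
\end{equation}
Let $\alpha=\gamma/2$, and let $\mu_t$ be the probability measure $e^{-\alpha t}\delta_0+\alpha e^{-\alpha(t-\tau)}d\tau$ on $[0,t]$. The average $\tilde f(t)=\int f\,d\mu_t$ of a function $f$ satisfies $\frac{d}{dt}\tilde f=\alpha(f-\tilde f)$. We assign to $\xi(0)$ the value $0$, so that $\tilde\xi(t)\in K$ for all $t$. Finally, set $z=a-\tilde a$.

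\begin{lemma}\label{liap}
If $\lambda\gamma^2>1$, there exist a positive, nonincreasing, locally Lipschitz function $m$ and a positive continuous function $\eps$ such that
\begin{equation}\label{me}
|v|\le\sqrt2\,m,\qquad\big|m-|v|\big|+|z|\le C\eps,\qquad\eps^2\le-Cm\dot m\ \text{ a.e.}
\end{equation}
\end{lemma}

\ddem Let $y=\alpha(u-\tilde u)$, so that $\dot y=\alpha(v-y)$. By (\ref{eq}), the function $\rho=\dot y+\gamma y+\tilde\xi+\tilde g+\tilde a$ satisfies $\dot\rho=-\alpha\rho$. Subtracting it from (\ref{eq}) gives
\begin{equation}\label{diff}
\dot v+\alpha(v-y)+(\xi-\tilde\xi)+(g-\tilde g)+z=-e^{-\alpha t}\rho(0).
\end{equation}
We take the scalar product with $v$. By (\ref{sub}), $\la\xi-\tilde\xi,v\ra\ge0$. Also,
$$\alpha\la v-y,v\ra=\alpha|v-y|^2+\tfrac12\tfrac{d}{dt}|y|^2 .$$
For the potential term, set
$$B(t)=\int\big[\phi(u(t))-\phi(u(\tau))-\la g(\tau),u(t)-u(\tau)\ra\big]\,d\mu_t(\tau).$$
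By convexity $B\ge0$. Since the integrand vanishes at $\tau=t$, we have $\dot B+\alpha B=\la g-\tilde g,v\ra$. For the non-potential term, set $q=u-\lambda a$ and
$$\Gamma=\widetilde{\la a,q\ra}-\la\tilde a,\tilde q\ra=\tfrac12\iint\la a(\tau)-a(\sigma),q(\tau)-q(\sigma)\ra\,d\mu_t(\tau)\,d\mu_t(\sigma).$$
By (\ref{coco}), $\Gamma\ge0$. Differentiation gives
$$\dot\Gamma+\alpha\Gamma=\alpha\la a-\tilde a,q-\tilde q\ra=\la z,y\ra-\alpha\lambda|z|^2 .$$
Consequently $E=\frac12|v|^2+\frac12|y|^2+B+\Gamma+e^{-2\alpha t}$ satisfies
\begin{multline*}
\dot E+\alpha(B+\Gamma+2e^{-2\alpha t})+\big[\alpha|v-y|^2+\la z,v-y\ra+\alpha\lambda|z|^2\big]\\
\le|\rho(0)|\,e^{-\alpha t}\sqrt{2E}.
\end{multline*}
The quadratic form in brackets is positive definite, because $4\alpha^2\lambda=\lambda\gamma^2>1$. Define
$$\eps^2=|v-y|^2+|z|^2+B+\Gamma+e^{-2\alpha t},\qquad m=\sqrt E+\alpha^{-1}|\rho(0)|e^{-\alpha t}.$$
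Then $\dot m\le-c\eps^2/\sqrt E\le-c\eps^2/m$ and $|v|\le\sqrt2\,m$. Finally, $\sqrt E$ and $|v|$ are the norms in $\Hs^2\times\R^2$ of $(v/\sqrt2,y/\sqrt2,\sqrt{B+\Gamma},e^{-\alpha t})$ and of $(v/\sqrt2,v/\sqrt2,0,0)$. Hence they differ by at most $\eps$.\edem

\noindent{\bf Proof of Theorem \ref{pos}.} After a translation, $0\in S$. Transferring the constant vector $A0$ to $\nabla\phi$, we may suppose that $A0=\nabla\phi(0)=0$ and $\phi\ge\phi(0)=0$. By Lemma \ref{liap}, $v$ is bounded. So $a$ is Lipschitz continuous in $t$, and $z$ is bounded. Put
$$L(t)=\int_0^tm,\qquad I(t)=\int_0^t\eps,\qquad R(t)=1+\max_{[0,t]}|u| .$$
We claim that $L$ is bounded. Suppose that $L(t)\to+\infty$. By (\ref{me}) and the Cauchy-Schwarz inequality, for $t\ge t_0$,
$$I(t)\le I(t_0)+C\,(m(t_0)-\inf m)^{1/2}L(t)^{1/2}.$$
As $t_0$ is arbitrary, $I=o(\sqrt L)$. Next, (\ref{eq}) gives
$$\tfrac{d}{dt}\big(\tfrac12|v|^2+\phi(u)+\la\tilde a,u\ra\big)+\gamma|v|^2+\psi(v)=\la z,\alpha u-v\ra ,$$
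and $\la\tilde a,u\ra\ge-\la z,u\ra\ge-CR$. Integrating, we get $\int_0^t|v|\le CR(1+I)$, and then $L\le CR(1+I)$ by (\ref{me}). It follows that
\begin{equation}\label{big}
R(t)/\sqrt{L(t)}\to+\infty .
\end{equation}
This is impossible if $u$ is bounded.

Suppose now that $\psi=r|\cdot|$. Then $\xi=r\nu$, with $|\nu|\le1$ and $v=|v|\nu$. The function $\kappa=m/(r+\gamma m)$ is positive and nonincreasing, and
$$\kappa(\gamma v+\xi)-v=\frac{r\,(m-|v|)}{r+\gamma m}\,\nu$$
has norm at most $C\eps$. Multiply (\ref{eq}) by $\kappa u$ and use $\la g+a,u\ra\ge0$ to obtain
$$\tfrac{d}{dt}\big(\tfrac12|u|^2+\kappa\la v,u\ra\big)\le C(\eps+|\dot\kappa|)\,|u|+Cm .$$
Hence $R^2\le CR(1+I)+CL$. So $R=O(\sqrt L)$, which contradicts (\ref{big}).

In both cases $m$ is integrable. Being nonincreasing, it is $o(1/t)$. This proves i1) and the existence of $u_\infty$. Since $v$, $y$, $\dot y$ and $\rho$ tend to zero, $\tilde\xi$ tends to $-\nabla\phi(u_\infty)-Au_\infty$, which proves i2). For i3) we argue as in \cite{AAC}. For large $t$, $K$ contains a ball of fixed radius $\eta>0$ centered at $-g(t)-a(t)$. Then $\frac12\frac{d}{dt}|v|^2\le-\psi(v)-\la g+a,v\ra\le-\eta|v|$, and $v$ vanishes after a finite time.\edem

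\subsection{The constant in condition (\ref{cf}) remains sharp}

Let $\Hs=\mathbb C$, $\psi=r|\cdot|$, $\phi=0$ and $\lambda\gamma^2<1$. Given $\omega,R>0$, put $\gamma_1=\gamma+r/(R\omega)$ and let $A$ be multiplication by $\omega^2-i\gamma_1\omega$. Then $u(t)=Re^{i\omega t}$ is a periodic trajectory of (\ref{dry}). The operator $A$ is $\lambda$-cocoercive as soon as $\lambda(\omega^2+\gamma_1^2)\le1$. This holds if we take $\omega$ small and then $R$ large.

\section{\large Runaway under anisotropic friction}

We now state the main result.

\begin{theorem}\label{main}
Let $7\le\dim\Hs\le+\infty$. Suppose that $\psi$ satisfies {\rm(H3)}, is of class $C^\infty$ on $\Hs\setminus\{0\}$, and is not isotropic. Then $\psi$ allows runaway.
\end{theorem}

Together with Theorem \ref{pos}, it gives a characterization.

\begin{corollary}
Let $\dim\Hs\ge7$ and $\lambda\gamma^2>1$. For an equivalent norm $\psi$ of class $C^\infty$ on $\Hs\setminus\{0\}$, the following are equivalent:

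i1) $\psi$ is isotropic;

i2) whenever {\rm(H1)-(H2)} hold and $S\ne\emptyset$, all trajectories of (\ref{dry}) have finite length;

i3) whenever {\rm(H1)-(H2)} hold and $S\ne\emptyset$, all trajectories of (\ref{dry}) satisfy $|u(t)|=o(t)$.
\end{corollary}

The proof of Theorem \ref{main} uses four lemmas. The first reduces the problem to the search for a periodic pattern of motion, and the other three produce that pattern. From now on, a prime denotes differentiation with respect to a phase variable $\theta$, and $\av$ denotes the mean over a period. Given $T$-periodic maps $V,F:\R\to\Hs$, we write
\begin{equation}\label{P}
P(\theta_1,\theta_2)=-\Big\la F(\theta_2)-F(\theta_1),\int_{\theta_1}^{\theta_2}V\Big\ra,\qquad\delta=\dist(\theta_2-\theta_1,T\Z).
\end{equation}
The function $P$ is symmetric. If $\la F,\av V\ra$ is constant, then $P$ is $T$-periodic in each variable.

\subsection{From a gait to a cocoercive operator}

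In this subsection $\psi$ need not be smooth. A {\it gait} is a pair of Lipschitz maps $V,F:\R\times[s_\infty,s_*]\to\Hs$, where $0<s_\infty<s_*$, which are $T$-periodic in the first variable and have the following properties:

\smallskip
(G1) $V$ does not vanish, and $\xi:=F-\gamma sV/|V|\in\partial\psi(V)$ at every $(\theta,s)$;

(G2) for some unit vector $e$ and constants $b,b_1>0$,
$$\av V(\cdot,s)=d(s)e\ \text{ with }d(s)>0,\qquad\la F(\theta,s),e\ra=-b+b_1(s-s_\infty);$$

(G3) the function $P$ attached to $V(\cdot,s)$, $F(\cdot,s)$ satisfies $P\ge c\delta^5$, with $c$ independent of $s$.
\smallskip

\noindent Thus $F$ is the force needed to move in the direction $V$ at speed $s$, and the mean motion is along $e$ although $F$ pulls backwards. We shall follow the gait with growing strokes and slowly decreasing speed. For large $\theta$, define $s(\theta)$ and, up to a constant, $x(\theta)$ by
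\begin{equation}\label{x}
s(\theta)=s_\infty+\theta^{-1/5},\qquad x'(\theta)=\theta^2\,V(\theta,s(\theta)).
\end{equation}

\begin{lemma}\label{interp}
Let $(V,F)$ be a gait, and let $j$ be a locally Lipschitz $\Hs$-valued function with $|j(\theta)|+|j'(\theta)|=O(\theta^{-2})$ as $\theta\to+\infty$. For each $\lambda>0$ there exist $\theta_0$ and a $\lambda$-cocoercive operator $A:\Hs\to\Hs$, with exactly one zero, such that
$$A(x(\theta))=-f(\theta)\quad\text{for }\theta\ge\theta_0,\qquad\text{where }f(\theta)=F(\theta,s(\theta))+j(\theta).$$
\end{lemma}

\ddem Let $\theta_0\le\theta_1<\theta_2$, and let $\Delta$ denote the increment from $\theta_1$ to $\theta_2$. Put
$$h=\theta_2-\theta_1,\quad\hat h=\min(h,1),\quad s_i=s(\theta_i),\quad\sigma=s_1-s_2,\quad M=\sigma h\theta_2^2 .$$
Constants do not depend on $\theta_0,\theta_1,\theta_2$. The symbol $o(\cdot)$ refers to $\theta_0\to+\infty$, uniformly in $\theta_1,\theta_2$. From (\ref{x}),
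\begin{equation}\label{sig}
M\ge\tfrac15\theta_2^{4/5}h^2,\qquad c\,\hat h\,\theta_1^{-6/5}\le\sigma\le\min(h,\theta_0^{-1/5}).
\end{equation}
Note also that $\int_{\theta_1}^{\theta_2}\theta^2d\theta$ lies between $h\theta_2^2/3$ and $h\theta_2^2$.

Let $W(\theta,s)=\int_{\theta_1}^\theta(V(\tau,s)-d(s)e)\,d\tau$. By periodicity, both $|W|$ and the Lipschitz constant of $W$ in $s$ are at most $C\dist(\theta-\theta_1,T\Z)$. On $[\theta_1,\theta_2]$ this is at most $C\hat h$. An integration by parts therefore gives
\begin{equation}\label{dx}
\Delta x=\ell e+\theta_2^2\,W(\theta_2,s_2)+O(\theta_2h\hat h),\qquad\ell=\int_{\theta_1}^{\theta_2}\theta^2d(s(\theta))\,d\theta\ge ch\theta_2^2 .
\end{equation}
Write $\Delta f=D_1-D_2+\Delta j$, with
$$D_1=F(\theta_2,s_2)-F(\theta_1,s_2),\qquad D_2=F(\theta_1,s_1)-F(\theta_1,s_2).$$
Then $|D_1|\le C\delta$ and $|D_2|\le C\sigma$. By (G2), $\la D_1,e\ra=0$ and $\la D_2,e\ra=b_1\sigma$.

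By (G3) and (\ref{dx}), $-\la D_1,\Delta x\ra\ge2c_0\theta_2^2\delta^5-C\delta\theta_2h\hat h$ for some $c_0>0$. Young's inequality bounds the last term by $c_0\theta_2^2\delta^5+C\theta_2^{3/4}(h\hat h)^{5/4}$. Since $(h\hat h)^{5/4}\le h^2$, (\ref{sig}) yields
\begin{equation}\label{D1}
-\la D_1,\Delta x\ra\ge c_0\theta_2^2\delta^5-o(M).
\end{equation}
We next prove that
\begin{equation}\label{D2}
\la D_2,\Delta x\ra\ge cM-c_0\theta_2^2\delta^5-o(M).
\end{equation}
Let $V_1=V(\theta_1,s_1)$. By (G1) and (\ref{sub}),
$$\la F(\theta_1,s_1),V_1\ra=\gamma s_1|V_1|+\psi(V_1),\qquad\la F(\theta_1,s_2),V_1\ra\le\gamma s_2|V_1|+\psi(V_1).$$
Hence $\la D_2,V(\theta,s(\theta))\ra\ge\sigma(\gamma|V_1|-Ch)$ on $[\theta_1,\theta_2]$. This gives (\ref{D2}) when $h\le h_0$, for a small constant $h_0>0$. When $h\ge h_0$, (\ref{dx}) gives
$$\la D_2,\Delta x\ra\ge cM-C\sigma\theta_2^2\delta-C\sigma\theta_2h .$$
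The last term is $o(M)$. The middle one is at most $c_0\theta_2^2\delta^5+C\theta_2^2\sigma^{5/4}$ in absolute value, and $\theta_2^2\sigma^{5/4}\le\sigma^{1/4}M/h_0=o(M)$. So (\ref{D2}) holds in all cases.

By (\ref{sig}), $|\Delta j|\le C\hat h\theta_1^{-2}=o(\sigma)$, so that $\la\Delta j,\Delta x\ra=o(M)$. Also $|\Delta f|^2\le Ch^2=o(M)$. Adding (\ref{D1}) and (\ref{D2}), we obtain for $\theta_0$ large
$$-\la\Delta f,\Delta x\ra>\lambda|\Delta f|^2 .$$
Thus $x$ is injective, and $x(\theta)\mapsto-f(\theta)$ is $\lambda$-cocoercive. We fix such a $\theta_0$, large enough that also $\la f(\theta),e\ra\le-b/2$ for $\theta\ge\theta_0$.

It remains to provide a zero. Let $p=x(\theta_0)-\Lambda e$ with $\Lambda>0$, and set $Aw=(w-p)/\lambda$ on the ball $|w-p|\le\lambda b/4$. For such $w$, the vector $a=-f(\theta)-Aw$ is bounded and satisfies $\la a,e\ra\ge b/4$. By (\ref{dx}) with $\theta_1=\theta_0$,
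$$\la a,x(\theta)-w\ra\ge\tfrac b4\big(\Lambda+c(\theta^3-\theta_0^3)\big)-C\theta^2 .$$
If $\Lambda$ is large, this exceeds $\lambda|a|^2$ for all $\theta\ge\theta_0$. So $A$ is well defined and $\lambda$-cocoercive on the union of the curve and the ball. Equivalently, $\mathrm{Id}-2\lambda A$ is nonexpansive there. By the Kirszbraun-Valentine theorem \cite{Va}, a nonexpansive map from a subset of $\Hs$ into $\Hs$ has a nonexpansive extension to $\Hs$. This extends $A$. The zero set of the extension is convex and meets the ball only at its center, so it equals $\{p\}$.\edem

To turn the curve into a motion, let $\theta(t)$ solve $\dot\theta=s/(\theta^2|V|)$ with $\theta(0)=\theta_0$, where $s=s(\theta)$ and $V=V(\theta,s(\theta))$. Set $u(t)=x(\theta(t))$. Then
\begin{equation}\label{acc}
\dot u=\frac{sV}{|V|},\qquad\ddot u=\frac{s}{\theta^2|V|}\,\frac{d}{d\theta}\Big(\frac{sV}{|V|}\Big).
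\end{equation}
By (\ref{dx}) and periodicity, $3x(\theta)/\theta^3\to d(s_\infty)e$ and $3t/\theta^3\to\av|V(\cdot,s_\infty)|/s_\infty$. Hence $u$ is defined on $[0,+\infty)$ and satisfies (\ref{run}). With the operator of Lemma \ref{interp}, we have $-Au=\gamma\dot u+\xi+j$. So $u$ is a trajectory of (\ref{dry}) with $\phi=0$ provided that
\begin{equation}\label{adm}
\xi+j-\ddot u\in\partial\psi(V)\quad\text{a.e.}
\end{equation}
If $V$ is smooth, we simply take for $j$ the expression of $\ddot u$ in (\ref{acc}).

\subsection{Choice of a loop with three frequencies}

A {\it great circle} is a map $Y(\theta)=\cos\theta\,a_1+\sin\theta\,b_1$, with $a_1,b_1$ orthonormal. We say that a real $2\pi$-periodic function {\it has the mode} $m$ if its $m$-th Fourier coefficient is not zero. The next lemma plays, at the infinitesimal level, the role of Blaschke's characterization of ellipsoids by plane shadow boundaries.

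\begin{lemma}\label{tilt}
Let $k$ be a smooth real function on $\Hs\setminus\{0\}$, and let $(a_1,b_1,n)$ be orthonormal. Suppose that $k\circ Y$ has the mode $m\ge1$. Then, after an arbitrarily small rotation of this frame within its span, $\la\nabla k(Y),n\ra$ has the mode $m-1$ or the mode $m+1$.
\end{lemma}

\ddem Regard $\hat k=\av\big(k(Y(\theta))e^{-im\theta}\big)$ as a function of the frame, that is, as a function on $SO(3)$. Let $X_1,X_2,X_3$ be the invariant vector fields that rotate $a_1$ towards $n$, $b_1$ towards $n$, and $a_1$ towards $b_1$. Then $X_3\hat k=im\hat k$, while
$$X_1\hat k=\av\big(\la\nabla k(Y),n\ra\cos\theta\,e^{-im\theta}\big),\qquad X_2\hat k=\av\big(\la\nabla k(Y),n\ra\sin\theta\,e^{-im\theta}\big).$$
If the conclusion failed, $X_1\hat k$ and $X_2\hat k$ would vanish near the given frame. Since $[X_1,X_2]=\pm X_3$, we would get $\hat k=0$.\edem

\begin{lemma}\label{helix}
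Let $\dim\Hs\ge7$. Let $g$ be even, positively homogeneous of degree one and smooth on $\Hs\setminus\{0\}$. Suppose that $g$ has a mode of order at least $4$ on some great circle. Then there exist a six-dimensional subspace $\Es_0$, a unit vector $e\perp\Es_0$, a skew-adjoint operator $J$ on $\Es_0$ with $\exp(2\pi J)=\mathrm{Id}$, and a curve $U_0(\theta)=\exp(\theta J)U_0(0)$ with the following properties. The curve $V_0=U_0'$ has norm one and, setting $G=\nabla g(V_0)$,
\begin{align}
&\av\la G,e\ra<0,\label{drift}\\
&\Phi(h):=-\av\big\la G(\cdot+h)-G,\ U_0(\cdot+h)-U_0\big\ra\ \ge\ c\,\dist(h,2\pi\Z)^4 .\label{Phi}
\end{align}
\end{lemma}

\ddem Since $g$ is even, its modes on great circles are even. Lemma \ref{tilt} gives a great circle $Y_1$, a unit vector $n$ normal to its plane, and an odd $m\ge3$ such that $\la\nabla g(Y_1),n\ra$ has the mode $m$. Take a plane which contains $n$ and is normal to $Y_1$. The $m$-th coefficient of $\la\nabla g(Y_1),w\ra$ is linear in $w$, so it vanishes on at most one line of that plane. Hence the plane has an orthonormal basis $(e,a_m)$ such that both $\la\nabla g(Y_1),e\ra$ and $\la\nabla g(Y_1),a_m\ra$ have the mode $m$.

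Apply Lemma \ref{tilt} again, to $k=\la\nabla g,e\ra$, with a third vector orthogonal to $Y_1$, $e$ and $a_m$. We keep the name $Y_1$ for the rotated circle. It is still orthogonal to $e$ and $a_m$, and $\la\nabla g(Y_1),a_m\ra$ still has the mode $m$. We obtain an even $l\in\{m-1,m+1\}$ and a unit vector $a_l$, orthogonal to $Y_1$, $e$ and $a_m$, such that $\la\nabla^2g(Y_1)e,a_l\ra$ has the mode $l$.

Complete $a_1,b_1,e,a_m,a_l$ to an orthonormal system with two vectors $b_m,b_l$, and put
$$Y_k(\theta)=\cos(k\theta+\varphi_k)\,a_k+\sin(k\theta+\varphi_k)\,b_k,\qquad k=m,l.$$
Let $\Es_0$ be the span of the $a_k,b_k$, and let $Ja_k=kb_k$, $Jb_k=-ka_k$, for $k=1,m,l$. We can arrange that
\begin{equation}\label{signs}
\av\la\nabla g(Y_1),J^{-1}Y_m\ra>0,\qquad\av\la\nabla^2g(Y_1)e,Y_l\ra<0 .
\end{equation}
Indeed, we choose $\varphi_k$ so that the contribution of $a_k$ has the required strict sign. We then replace $b_k$ by $-b_k$ if its contribution has the opposite sign. For small $\rho>0$, define
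$$V_0=\frac{Y_1+\rho Y_m+\rho^2Y_l}{\sqrt{1+\rho^2+\rho^4}},\qquad U_0=J^{-1}V_0 .$$

Consider $D(\rho,\tau)=\av\la\nabla g(Y_1+\rho Y_m+\tau Y_l),e\ra$. We have $D(\rho,0)=0$, because $\nabla g$ is odd and $Y_1+\rho Y_m$ changes sign after half a period. Moreover $\partial_\tau D(0,0)<0$ by (\ref{signs}). So $\av\la G,e\ra=D(\rho,\rho^2)<0$ for small $\rho$, which is (\ref{drift}).

Let $U_k$ be the component of $U_0$ of frequency $k$, and let $p_k=\av\la G,U_k\ra$. Then $\Phi(h)=-4\sum_kp_k\sin^2(kh/2)$. Furthermore,
$$\sum_kk^2p_k=-\av\la G,V_0'\ra=-\av\,(g\circ V_0)'=0 .$$
Eliminating $p_1$, we find
$$\Phi(h)=4\sum_{k=m,l}p_k\big[k^2\sin^2(h/2)-\sin^2(kh/2)\big].$$
Each bracket is positive outside $2\pi\Z$, and is equivalent to $(k^4-k^2)h^4/48$ as $h\to0$. So it lies between two positive multiples of $\dist(h,2\pi\Z)^4$. Finally $p_m\ge c\rho$ by (\ref{signs}), while $|p_l|\le C\rho^2$. This gives (\ref{Phi}) for small $\rho$.\edem

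\subsection{From averaged to pointwise inequalities}

Let $N$ be a norm, smooth outside the origin. Let $V$ be a smooth nonvanishing $2\pi$-periodic curve, and let $F=\nabla N(V)$. Suppose that $\la F,\av V\ra$ is constant. Then the function $P$ of (\ref{P}) is smooth on the torus. It is also {\it flat}, by which we mean that $P=O(\delta^4)$. Indeed, $h\mapsto P(\theta-\frac h2,\theta+\frac h2)$ is even and vanishes at $0$, and its second derivative there is $-2\la F',V\ra$. This is zero because $\nabla^2N(V)V=0$. By Taylor's formula,
\begin{equation}\label{flat}
|Q|\le C\,\|Q\|_{C^4}\,\delta^4\qquad\text{for every smooth flat function $Q$ on the torus.}
\end{equation}
We call $V$ a {\it crawling loop} for $N$ if $\la F,\av V\ra$ is a negative constant, $P\ge c\delta^4$, and $V$ is nowhere parallel to $\av V$. This notion is unchanged when $N$ is multiplied by a positive constant. If $L$ is a linear isomorphism and $V$ is a crawling loop for $N\circ L$, then $LV$ is one for $N$.

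\begin{lemma}\label{loop}
In the situation of Lemma \ref{helix}, let $\Es=\Es_0\oplus\R e$ and $\nu\in\{1,2\}$. For small $\eta>0$, let $N_\eta=|\cdot|+\eta^\nu g_\eta$ be norms on $\Es$. Suppose that $g_\eta(v)$ is smooth in $(\eta,v)$ for $\eta$ near $0$ and $v\ne0$, and that $g_0=g$ on $\Es$. Then $N_\eta$ has a crawling loop for all small $\eta>0$.
\end{lemma}

\ddem Gradients are taken in $\Es$, and we write $\eps=\eta^\nu$. We use the first step of the classical averaging method. Let $G_0$ be the projection of $G$ on $\Es_0$, and set
$$w=\av\big(\exp(-\theta J)G_0\big),\qquad Z(\theta)=\exp(\theta J)\int_0^\theta\big(w-\exp(-\tau J)G_0(\tau)\big)\,d\tau .$$
Then $Z$ is periodic, and
\begin{equation}\label{Z}
Z'+G_0=JZ+G_*,\qquad\text{where }G_*(\theta)=\exp(\theta J)w .
\end{equation}
The function $\kappa=\la Z',V_0\ra$ has derivative $\la(Z'-JZ)',V_0\ra=\la G_*',V_0\ra-\la G',V_0\ra$. The first term is constant, and the second is zero by homogeneity of $g$. Being periodic, $\kappa$ is constant.

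Define $b>0$ by $\av\la G,e\ra=-2b$. Put $X=U_0+\eps Z$. We look for a loop $V=X'+\eps ze$, with $z$ a real periodic function, such that $F=\nabla N_\eta(V)$ satisfies $\la F,e\ra=-\eps b$. This condition reads
$$\frac{z}{|X'+\eps ze|}+\big\la\nabla g_\eta(X'+\eps ze),e\big\ra=-b .$$
At $\eta=0$ it becomes $z=-b-\la G,e\ra$. By the implicit function theorem, for small $\eta$ it has a periodic solution $z$ which is smooth in $(\eta,\theta)$, and $\av z=b+O(\eta)$. Thus $\av V$ is a positive multiple of $e$, and $\la F,\av V\ra$ is a negative constant. As $V$ is close to $V_0$, it is nowhere parallel to $e$.

Expanding $F=V/|V|+\eps\nabla g_\eta(V)$ and using (\ref{Z}), we obtain in the $C^4$ norm
\begin{align*}
F&=V_0+\eps\,(Z'+ze-\kappa V_0+G)+O(\eps\eta)\\
&=JX+\eps\,(G_*-\kappa JU_0-be)+O(\eps\eta).
\end{align*}
Let $\Delta$ denote the increment from $\theta_1$ to $\theta_2$. Since $\Delta F\perp e$ and $J$ is skew-adjoint,
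$$P=-\la\Delta F,\Delta X\ra=-\eps\la\Delta G_*,\Delta U_0\ra+O(\eps\eta)$$
in $C^4$ of the torus. With the notation of the previous proof, $\la G_*,U_k\ra=p_k$. Therefore
$$-\la\Delta G_*,\Delta U_0\ra=-4\sum_kp_k\sin^2\big(k(\theta_2-\theta_1)/2\big)=\Phi(\theta_2-\theta_1).$$
The function $P-\eps\Phi(\theta_2-\theta_1)$ is flat. By (\ref{flat}) and (\ref{Phi}), $P\ge\eps(c-C\eta)\delta^4$.\edem

\noindent{\bf Proof of Theorem \ref{main}.} We first show that, for small $\eta>0$, the norm $|\cdot|+\eta\psi$ has a crawling loop in a seven-dimensional subspace $\Es$. There are two cases.

Case 1. The function $\psi$ has a mode of order at least $4$ on some great circle. Apply Lemmas \ref{helix} and \ref{loop} with $g_\eta=g=\psi$ and $\nu=1$.

Case 2. On every great circle, $\psi$ has no modes other than $0$ and $\pm2$. Then $|v|\psi(v)$ is a quadratic form on every plane. It is continuous and satisfies the parallelogram identity, so by the argument of Jordan and von Neumann \cite{JN} it is a quadratic form on $\Hs$. As $\psi$ is not isotropic, it has the mode $2$ on some great circle. On that circle $g(v)=\psi(v)^2/(2|v|)$ has the mode $4$. Apply Lemma \ref{helix} to $g$, and let $\Es=\Es_0\oplus\R e$. On $\Es$, write $|v|\psi(v)=\la Qv,v\ra$ with $Q$ self-adjoint, and put $L_\eta=(\mathrm{Id}+2\eta Q)^{-1/2}$. The norm $N_\eta=(|\cdot|+\eta\psi)\circ L_\eta$ satisfies $N_\eta(v)^2=|v|^2+\eta^2\psi(L_\eta v)^2$. Hence $N_\eta=|\cdot|+\eta^2g_\eta$, with
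$$g_\eta(v)=\frac{\psi(L_\eta v)^2}{|v|+\sqrt{|v|^2+\eta^2\psi(L_\eta v)^2}} .$$
Lemma \ref{loop} applies with $\nu=2$. The image under $L_\eta$ of the resulting loop is a crawling loop for $|\cdot|+\eta\psi$.

\smallskip
Now let $\gamma,\lambda>0$. Fix $\eta$ as above, and put $s_\infty=1/(\gamma\eta)$ and $\psi_s=\gamma s|\cdot|+\psi$. We have a crawling loop $V$ for $\psi_{s_\infty}$. Its defining properties involve only scalar products with vectors of $\Es$, so we may now take gradients in $\Hs$. Redefine $e$ as the unit vector in the direction of $\av V$, and $b>0$ by $\la\nabla\psi_{s_\infty}(V),e\ra=-b$. Consider the equation in $\zeta\in\R$
$$\big\la\nabla\psi_s(V(\theta)+\zeta e),e\big\ra=-b+(s-s_\infty).$$
It holds at $(\zeta,s)=(0,s_\infty)$. There the $\zeta$-derivative of the left side is positive, because $\psi$ is convex and $V(\theta)$ is not parallel to $e$. So for $s$ near $s_\infty$ there is a smooth solution $\zeta(\theta,s)$, periodic in $\theta$, with $\zeta(\cdot,s_\infty)=0$. Set
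$$V(\theta,s)=V(\theta)+\zeta(\theta,s)e,\qquad F(\theta,s)=\nabla\psi_s(V(\theta,s)).$$
On a short interval $[s_\infty,s_*]$, (G1) and (G2) hold. The corresponding functions $P$ are flat and depend continuously on $s$ in $C^4$. By (\ref{flat}), the bound $P\ge c\delta^4$ persists for $s$ near $s_\infty$, and it implies (G3). We thus have a smooth gait. Lemma \ref{interp}, with $j=\ddot u$ given by (\ref{acc}), provides the required operator and trajectory.\edem

\section{\large Examples}

\subsection{Ellipsoidal friction}

Let $\psi(v)=\la Qv,v\ra^{1/2}$, with $Q$ bounded, self-adjoint and coercive, and let $\dim\Hs\ge7$. Theorem \ref{main} applies unless $Q$ is a multiple of the identity. In particular, the conclusion of Theorem \ref{pos} for isotropic friction is lost under an arbitrarily small change of the friction coefficient in a single direction.

\subsection{Agents with individual Coulomb friction}

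Let $\Hs=\R^n$ and $\psi(v)=r\sum_i|v_i|$, with $r>0$. For $\phi=0$, (\ref{dry}) becomes
$$\ddot u_i+\gamma\dot u_i+r\,\mathrm{Sgn}(\dot u_i)+A_i(u)\ni0,\qquad i=1,\dots,n .$$
This is an inertial adjustment process, with a cost to change, for the game in which player $i$ controls $u_i$ and has the loss $\int_0^{u_i}A_i(\tau,u_{-i})\,d\tau$. The Nash equilibria are the zeros of $A$. The norm is not smooth, but a gait can be written down explicitly.

\begin{theorem}\label{lone}
For $n\ge11$ and $r>0$, the norm $r\sum_i|v_i|$ on $\R^n$ allows runaway.
\end{theorem}

\ddem Replacing $u$ by $ru$ and $A$ by $rA(\cdot/r)$ does not change $\lambda$, so we may take $r=1$. Indices are taken modulo $n$, and $T=n$. Let $\vartheta(x)=\frac\pi2x^2$. We use three continuous $n$-periodic functions:
\begin{itemize}
\item $v(x-1)=\sin\vartheta(x)$ and $v(x)=\cos\vartheta(x)$ for $x\in[0,1]$, and $v=0$ on $[1,n-1]$;
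\item $\Lambda(x)=1-|x|$ on $[-1,1]$, and $\Lambda=0$ on $[1,n-1]$;
\item $\omega=1$ on $[-3,1]$, $\omega=0$ on $[2,n-4]$, and $\omega$ is affine on $[1,2]$ and on $[n-4,n-3]$.
\end{itemize}
Put $w=v+(\Lambda-v)(\cdot-5)$ and, for $0<\gamma s\le\frac1{10}$,
$$V_i(\theta)=v(\theta-i),\qquad F_i(\theta,s)=-\tfrac9{10}+\tfrac{19}{10}\,\omega(\theta-i)+\gamma s\,w(\theta-i).$$
Thus at most two agents move at any time, while the others stick.

We have $|V|=1$. The number $\xi_i=F_i-\gamma sV_i$ lies in $[-1,1]$, and equals $1$ where $V_i>0$. This is (G1). The mean of $V$ is a positive multiple of $(1,\dots,1)$. Since $\sum_i\omega(\theta-i)=5$ and $\sum_iw(\theta-i)=1$, we get $\sum_iF_i=\frac{95-9n}{10}+\gamma s<0$. This is (G2).

For (G3), write $P=\frac{19}{10}P_\omega+\gamma sP_w$ according to the two variable terms of $F$. By symmetry and periodicity, we may assume that $0<h=\theta_2-\theta_1\le n/2$. Let $\ell_i=\int_{\theta_1}^{\theta_2}V_i$, so that
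$$P_\omega=\sum_i\big[\omega(\theta_1-i)-\omega(\theta_2-i)\big]\,\ell_i .$$
If $\ell_i>0$, we choose the representative $i$ for which $\theta_1-i\in(-1-h,1)$ and $\theta_2-i\in(-1,1+h)$.

\smallskip
a) Let $2\le h\le n/2$. The agents that move during $[\theta_1,\theta_1+2]$ have $\omega(\theta_1-i)=1$, and $\sum_iV_i\ge1$. Hence $\sum_i\omega(\theta_1-i)\ell_i\ge2$. Write $\theta_2=k+y$, with $k\in\Z$ and $0\le y<1$. Since $1+h\le n-4$, only $i=k-1,k,k+1$ contribute to $\sum_i\omega(\theta_2-i)\ell_i$. This sum is therefore at most
$$(1-y)\sqrt2+\int_0^1\sin\vartheta+\int_0^y(\cos\vartheta+\sin\vartheta)\le\sqrt2+\frac\pi6<2 .$$
So $P_\omega>0$.

\smallskip
b) Let $h\le2$. For every agent that moves, $\omega(\theta_1-i)=1$, and $w=v$ at $\theta_1-i$ and at $\theta_2-i$. So all terms of $P_\omega$ are nonnegative, and $P_w=-\la V(\theta_2)-V(\theta_1),\int_{\theta_1}^{\theta_2}V\ra$.

Suppose first that $(\theta_1,\theta_2)$ contains no integer, say $0\le\theta_1<\theta_2\le1$. Then
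\begin{align*}
P_w&=\int_0^h\Big[\cos\big(\vartheta(\theta_1+\tau)-\vartheta(\theta_1)\big)-\cos\big(\vartheta(\theta_2)-\vartheta(\theta_2-\tau)\big)\Big]d\tau\\
&=\int_0^h2\sin\big(\tfrac\pi2\tau(\theta_1+\theta_2)\big)\sin\big(\tfrac\pi2\tau(h-\tau)\big)\,d\tau\ \ge\ \int_0^h2\tau^2h(h-\tau)\,d\tau=\frac{h^5}6 .
\end{align*}
Suppose next that $\theta_1=k-x$ and $\theta_2=k+y$, with $k\in\Z$ and $x,y>0$. The term $i=k-1$ shows that $P_\omega>0$. If moreover $h\le1$, this term gives $P_\omega\ge x^2y/2$, since $v(1-\tau)\ge\tau$ on $[0,1]$. In that case, split the increments in $P_w$ at the phase $k$. Only agent $k$ moves on both sides, so
\begin{align*}
P_w&=P_w(\theta_1,k)+P_w(k,\theta_2)-(1-v(-x))\int_0^yv+(1-v(y))\int_{-x}^0v\\
&\ge\tfrac16(x^5+y^5)-5x^2y .
\end{align*}
As $\gamma s\le\frac1{10}$, we conclude that $P\ge\gamma s\,h^5/96$ whenever $h\le1$.

\smallskip
c) The set $1\le h\le n/2$ is compact modulo the period. On it $P_\omega\ge0$, and equality is possible only when $[\theta_1,\theta_2]=[k,k+1]$, where $P_w>0$. By compactness, $P>0$ on this set for all small $s>0$. Hence (G3) holds on any interval $[s_\infty,s_*]$ of sufficiently small positive speeds.

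\smallskip
It remains to choose $j$. The function $v'$ is piecewise smooth. Its only discontinuity in a period is a jump from $-\pi$ to $0$ at the phase $1$, when the agent stops. Let $q$ be $n$-periodic, equal to $-\pi(2-\theta)$ on $[1,2]$ and to zero on the rest of the period. Then $v'+q$ is Lipschitz continuous. By (\ref{acc}), the function
$$j_i=\ddot u_i+s^2\theta^{-2}q(\theta-i)=s\,\theta^{-2}\big[s'\,v(\theta-i)+s\,(v'+q)(\theta-i)\big]$$
satisfies the assumption of Lemma \ref{interp}. Where $j_i\ne\ddot u_i$, we have $V_i=0$ and $\xi_i\in[-\frac9{10},1]$, and $j_i-\ddot u_i\in[-\frac1{10},0]$ for large $\theta$. So (\ref{adm}) holds, and Lemma \ref{interp} completes the proof.\edem

\subsection{Remaining questions}

1. We do not know whether the dimensions $7$ and $11$ are minimal. We also do not know whether Theorem \ref{main} holds for all nonsmooth norms.

2. Theorem \ref{pos} leaves out the value $\lambda\gamma^2=1$, at which the quadratic form in the proof of Lemma \ref{liap} degenerates.

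3. Our operators come from an extension theorem and have no further structure. We have not decided whether runaway can occur under (\ref{cf}) when $A$ is the saddle gradient of a convex-concave function, as in the two-player games of \cite{AM}.

\end{document}
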